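# ERROR EXPONENTS OF COINCIDENCE-BASED GOODNESS OF FIT TESTS WITH A BUDGET OF COMPARISONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The coincidence-based test decides whether $n$ samples are uniform on $m$ symbols, or $\varepsilon$-far from uniform, by looking at which pairs of samples are equal. Huang and Meyn proved that its error exponents are optimal when $\sqrt m\ll n\ll m$. These exponents depend on a function $\kappa(\varepsilon)$, equal to $4\varepsilon^2$ for $\varepsilon<1/2$ and to $\varepsilon/(1-\varepsilon)$ otherwise. We ask what is optimal when a test may compare only $Q$ pairs, chosen adaptively.

For fixed $\varepsilon$ and $m\ll Q\ll m^2$, we find the exact trade-off between the exponents of false alarm and missed detection in two regimes. If $n/m\to0$, it is best to discard all but $\sqrt{2Q}$ samples and run the coincidence-based test. If $n/m\to\infty$, the branch $4\varepsilon^2$ disappears: the same formula holds with $\kappa$ replaced by $\varepsilon/(1-\varepsilon)$ for every $\varepsilon$. In this second regime, adaptivity is necessary for optimality if and only if $\varepsilon<1/2$.

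***Index Terms***— goodness of fit, coincidence-based test, equality comparisons, adaptive test, large deviations

## 1. INTRODUCTION

In record linkage or specimen matching, an observation has no readable label. One can only examine two observations and learn whether they are of the same kind, and this examination is the expensive step. Paninski's coincidence-based test [3] can be run on such data, since it needs only the pattern of equalities.

Huang and Meyn [1, 2] showed that the error probabilities of this test decay exponentially in $n^2/m$, with the best possible exponents. Up to a factor of two, $n^2$ is the number of pairs compared. This suggests a question that, to our knowledge, has not been asked. Is their exponent also the best obtainable *per comparison*, if a test may choose which pairs to compare?

We show that it is when $n=o(m)$, and also when $\varepsilon\ge1/2$. When $n/m\to\infty$ and $\varepsilon<1/2$, it is not. An optimal test then keeps comparing a sample with others for as long as that sample produces coincidences often enough. For small $\varepsilon$, the gain in the exponent is a factor of about $1/(16\varepsilon^2)$.

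### 1.1. Problem statement

Let $Z_1,\dots,Z_n$ be i.i.d. on $[m]$. Under $H0$ their law is the uniform distribution $\pi$. Under $H1$ it is an unknown member of
$$\Pi_m=\{\mu: d(\mu,\pi)\ge\varepsilon\},\qquad d(\mu,\pi)=\tfrac12\|\mu-\pi\|_1 .$$

A *test* asks at most $Q$ questions of the form "is $Z_i=Z_j$?" and then decides. It has no other access to the samples. It may randomize, and each question may depend on the earlier answers. It is *non-adaptive* if the set of pairs is chosen before any answer is seen. A positive answer is a *coincidence*.

Write $P_F$ for the probability of deciding $H1$ under $\pi$, and $P_M$ for the largest probability of deciding $H0$ under some $\mu\in\Pi_m$. Put $L=Q/m$ and
$$J_F=-\limsup_{m\to\infty}\frac{\log P_F}{L},\qquad J_M=-\limsup_{m\to\infty}\frac{\log P_M}{L}.$$
All asymptotic statements assume
$$\varepsilon\in(0,1)\text{ fixed},\qquad Q/m\to\infty,\qquad Q/m^2\to0,\qquad Q\le\tbinom n2. \tag{1}$$

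Let $I(c,y)=c\log(c/y)-c+y$. We say that *the optimal trade-off has parameter $y$* if, for every $c\in(1,y)$:

- some test has $J_F\ge I(c,1)$ and $J_M\ge I(c,y)$;
- every test with $J_F\ge I(c,1)$ has $J_M\le I(c,y)$.

Two values of the parameter will occur:
$$y_0=1+\kappa(\varepsilon)=\begin{cases}1+4\varepsilon^2,&\varepsilon<1/2,\\ 1/(1-\varepsilon),&\varepsilon\ge1/2,\end{cases}\qquad\qquad y_\infty=\frac1{1-\varepsilon}.$$
Note that $y_0<y_\infty$ exactly when $\varepsilon<1/2$.

### 1.2. Previous results

**Theorem 1.1** (Huang and Meyn [1], [2, Theorems 1 and 2]). *Assume (1), $n=o(m)$ and $Q=\binom n2$. The optimal trade-off has parameter $y_0$. It is attained by thresholding the number of symbols that appear exactly once.*

Their threshold $\tau$ is $c-1$. Their normalization $n^2/m$ is asymptotically $2L$, and their exponents evaluate to $\frac12I(c,1)$ and $\frac12I(c,y_0)$. Their converse allows tests that read the labels. This is equivalent, because a random relabelling does not increase $P_F$ or $P_M$. We use only the achievability part of Theorem 1.1.

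Later work gives optimal rates at high confidence [4, 7] and sharp constants [5, 6], with all samples fully observed. The closest work on restricted comparisons is that of Meir [8], who counts coincidences along a fixed graph. His guarantees call for order $m/\varepsilon^4$ comparisons. A bipartite graph is used for streaming in [9], and adaptive equality queries are used for mode estimation in [10]. We know of no exact exponents for goodness of fit under a comparison budget, nor of an exact converse covering adaptive comparisons.

Several ingredients of our tests have precedents. Expressing $d(\mu,\pi)$ as an average of a function of $\mu(Z)$ is the basis of tests with oracle access to probabilities [11]. Watching a stored sample recur is used to estimate entropy in [12]. Abandoning a candidate when a random walk falls to zero is the optimal rule in the search problems of [13, 14].

## 2. MAIN RESULTS

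**Theorem 2.1** (Optimal trade-off). *Assume (1).*

*(i) If $n/m\to0$, the optimal trade-off has parameter $y_0$.*

*(ii) If $n/m\to\infty$, the optimal trade-off has parameter $y_\infty$.*

*The converse in (ii) holds for every $n$.*

Part (i) extends the converse in Theorem 1.1 to every budget in (1) and to adaptive tests. To compare the two parts, choose $c$ so that $J_F=J_M$. As $\varepsilon\to0$, the common exponent is asymptotic to $2\varepsilon^4$ in (i) and to $\varepsilon^2/8$ in (ii). The ratio is about $7.5$ at $\varepsilon=0.1$ and about $630$ at $\varepsilon=0.01$.

When $n\ge2Q$, part (ii) is attained by a test that stores one sample at a time. Given $c\in(1,y_\infty)$, put
$$\beta=\frac{\log(y_\infty/c)}{y_\infty-c},\qquad \ell=\lceil\beta m\rceil .$$

**The anchor test.** Take a sample, the *anchor*, and give it one unit of credit. Compare it with fresh samples, one at a time. Each comparison costs one unit, and each coincidence earns $\ell$ units. When the credit reaches zero, *drop* the anchor and start again with a fresh one. After $Q$ comparisons, decide $H1$ if there have been more than $cL$ coincidences.

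**Theorem 2.2** (Finite-sample bound). *For all $m$ and $Q$, $0<\varepsilon\le1-1/m$, $n\ge2Q$ and $c\in(1,y_\infty)$, the anchor test satisfies*
$$P_F\le e^{-L\,I(c,1)},\qquad P_M\le\exp\Big\{-L\Big[I(c,y_\infty)-\frac{c(y_\infty-c)}m\Big]\Big\}.$$

Many samples are not enough on their own to reach this trade-off.

**Theorem 2.3** (Adaptivity). *Assume (1), with no other restriction on $n$, and let $c\in(1,y_\infty)$.*

*(i) If $\varepsilon\ge1/2$, a non-adaptive test has $J_F\ge I(c,1)$ and $J_M\ge I(c,y_\infty)$.*

*(ii) If $\varepsilon<1/2$, there is $\Delta=\Delta(\varepsilon,c)>0$ such that every non-adaptive test with $J_F\ge I(c,1)$ has $J_M\le I(c,y_\infty)-\Delta$.*

## 3. PROOF

An isolated comparison sees only $\sum_j\mu_j^2$. For $\varepsilon<1/2$, an alternative can keep this small by using light symbols to offset heavy ones. The credit rule removes this possibility. Every anchor of probability at most $1/m$ is eventually dropped and counts the same, however light it is. The chance of being dropped turns out to be a concave function of $\min\{1/\mu(Z),m\}$, whose mean is $m(1-d(\mu,\pi))$. Jensen's inequality then identifies the worst case.

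For the converse, we bound the probability of each sequence of answers from below by its probability under independent coin tosses. Adaptivity is of no use against such coins. The lemmas are proved in Section 3.4.

### 3.1. Achievability

In this subsection $y=y_\infty$ and $k=m(1-\varepsilon)=m/y$. Since $\beta$ is the average of $1/x$ over $[c,y]$, we have $1/y<\beta<1/c$. Hence $2\le\ell\le m$. Also
$$(y-c)(1-\beta c)=I(c,y). \tag{2}$$

Let $\xi(p)$ be the smallest root in $[0,1]$ of
$$\xi=1-p+p\,\xi^\ell. \tag{3}$$
This is the extinction probability of a branching process with $\ell$ offspring with probability $p$, and none otherwise. So if an anchor has credit $g$ and its comparisons succeed independently with probability $p$, it is eventually dropped with probability $\xi(p)^g$.

**Lemma 3.1.** *For every $\mu\in\Pi_m$,*
$$\sum_j\mu_j\,\xi(\mu_j)\le\xi(1/k)\le e^{-(y-c)/m}. \tag{4}$$
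*For $1\le g\le2k/5$,*
$$\sum_j\mu_j\,\xi(\mu_j)^g\le\exp\Big\{-g\big(1-\xi(1/k)\big)\Big(1-\frac{5g}{2k}\Big)\Big\}. \tag{5}$$

*Proof of Theorem 2.2.* Let $S$ be the number of coincidences. Under $H0$, $S$ is binomial with parameters $(Q,1/m)$, and the bound on $P_F$ is Chernoff's.

Balancing the credit shows that at least $Q-\ell S$ anchors have been dropped. Given the past, a new anchor is dropped with probability at most $\sum_j\mu_j\xi(\mu_j)$. By (4),
$$\mathsf P_\mu\{S\le cL\}\le\exp\Big\{-\frac{y-c}m\,(Q-\ell cL)\Big\}.$$
Now use $\ell\le\beta m+1$ and (2). □

*Achievability in Theorem 2.1(i), and Theorem 2.3(i).* Compare all pairs among $\lfloor\sqrt{2Q}\rfloor$ samples. By (1), this number is $o(m)$ and at most $n$, so Theorem 1.1 applies. □

*Achievability in Theorem 2.1(ii).* Now $n$ may be much smaller than $Q$, so samples must be reused. Fix $0<\gamma<1/(3y)$ and put
$$g=\lceil\gamma m\rceil,\qquad A=\lfloor(1-\gamma)(1-\beta c)L/\gamma\rfloor,\qquad M=\lfloor n/2\rfloor .$$
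The first $A$ samples are anchors, and the others form a *pool*. Treat the anchors in turn, as follows.

1. Compare the anchor with all earlier anchors. If it equals one of them, call it *retained* and move on.
2. Otherwise give it credit $g$ and compare it with distinct pool samples under the credit rule. Remove from the pool every sample that coincides with it.
3. The anchor is *dropped* if its credit reaches zero. It is *retained* if it first completes $M$ comparisons with positive credit.

Stop and decide $H1$ as soon as the pool has produced more than $cL$ coincidences. If this never happens, decide $H1$ if and only if more than $\gamma^2A$ anchors are retained.

Since $A=O(L)$ and $L=o(m)$, the pool is never exhausted when $m$ is large. The number of comparisons is at most
$$A^2+Ag+\ell cL=\big[(1-\gamma)(1-\beta c)+\beta c+o(1)\big]Q,$$
which is less than $Q$ for large $m$.

Condition on the values of the anchors used so far and on all previous answers. The pool samples are then independent. The next one to be compared is known only to avoid a set $E$ of earlier anchor symbols, and $E$ does not contain the current anchor $Z_i$. So the comparison succeeds with probability
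$$\frac{\mu(Z_i)}{1-\mu(E)},\quad\text{which is at least }\mu(Z_i),\text{ and at most }\frac1{m-A}\text{ if }\mu=\pi. \tag{6}$$

Under $H0$, (6) and Chernoff's bound show that the early stop has probability at most $e^{-L(I(c,1)+o(1))}$. Given the past, an anchor is retained with probability at most
$$\rho=\frac Am+\mathsf P\Big\{\mathrm{Bin}\Big(M,\frac1{m-A}\Big)\ge\frac{M-g}{\ell}\Big\}.$$
Here $\rho\to0$, because $M/m\to\infty$ and $\ell/m\to\beta<1$. So more than $\gamma^2A$ anchors are retained with probability at most $2^A\rho^{\gamma^2A}$, which is smaller than $e^{-KL}$ eventually, for every fixed $K$. Thus $J_F\ge I(c,1)$.

Under $H1$, (4)–(6) show that, for large $m$, an anchor is dropped with conditional probability at most $\exp\{-\gamma(y-c)(1-3\gamma y)\}$. A missed detection requires all anchors outside some set of size $\lfloor\gamma^2A\rfloor$ to be dropped. There are at most $(e/\gamma^2)^{\gamma^2A}$ such sets, and $\gamma^2A\le\gamma L$. By (2),
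$$J_M\ge(1-\gamma)(1-\gamma^2)(1-3\gamma y)\,I(c,y)-\gamma\log(e/\gamma^2).$$
Letting $\gamma$ tend to zero slowly enough with $m$ completes the proof. □

### 3.2. Converse

The first lemma is the standard change of measure, used in [1] to control both exponents at once.

**Lemma 3.2.** *Let $R,P_0,P_1$ be sequences of laws on finite sets, with $L\to\infty$. Suppose that, with $R$-probability tending to one,*
$$P_i(\omega)\ge R(\omega)\,e^{-L(a_i+o(1))},\qquad i=0,1.$$
*Then every randomized test of $P_0$ against $P_1$ with $J_F>a_0$ has $J_M\le a_1$.*

Put $D=\sqrt{2Q}=o(m)$. The vertices of a graph with at most $Q$ edges can be ordered so that each has at most $D$ earlier neighbours. Indeed, a subgraph of minimum degree $\delta$ has at least $\delta(\delta+1)/2$ edges. So one can repeatedly remove a vertex of degree at most $D$ and place it last. This ordering underlies the next lemma.

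**Lemma 3.3.** *Let the support of $\mu$ be split into blocks, where block $i$ has $k_i$ symbols, each of probability $y_i/m$. Put $\nu_i=k_iy_i/m$, and assume $k:=\min_ik_i\ge2D$. Split the samples into classes $C$, and let $S=\sum_C(|C|-1)$. Fix a list of at most $Q$ pairs of distinct classes, with repetitions allowed.*

*The probability that each class carries a single symbol, and that each listed pair carries two different symbols, is at least*
$$m^{-S}\,\mathsf E\Big[\prod_CY_C^{|C|-1}\,e^{-(1+D/k)W}\Big]. \tag{7}$$
*Here the classes are assigned to blocks independently with law $\nu$, and $Y_C=y_i$ when $C$ is assigned to block $i$. Each listed pair adds $1/k_i$ to $W$ if both its classes are assigned to block $i$.*

*Converse in Theorem 2.1.* Condition on the test's internal randomness. At any time, the coincidences found so far join the samples into classes. Call a pair *settled* if it lies within one class, or if a negative answer already connects its two classes. The answer for a settled pair is known, so we may assume that only unsettled pairs are compared.

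Then every sequence of answers is consistent: the positive answers form a forest, and each negative answer connects two different classes. Consider a complete run $\omega$ with $T\le Q$ answers, of which $S$ are positive. Lemma 3.3 applies to its probability. If the answers were instead independent Bernoulli$(p)$ variables, the run would have probability
$$B_p(\omega)=p^S(1-p)^{T-S}.$$

If $\mu$ is uniform on $k\ge2D$ symbols, (7) gives
$$\mathsf P_\mu(\omega)\ge k^{-S}e^{-(1+D/k)(T-S)/k}\ge e^{-QD/k^2}B_{1/k}(\omega). \tag{8}$$
Use this with $k=m$, and with $k=\lfloor m(1-\varepsilon)\rfloor$, for which $\mu\in\Pi_m$. In both cases $QD/k^2=o(L)$. Summing over runs and averaging over the internal randomness gives
$$P_F\ge e^{-o(L)}B_{1/m}\{\text{decide }H1\},\qquad P_M\ge e^{-o(L)}B_p\{\text{decide }H0\}, \tag{9}$$
with $mp\to y_\infty$.

Next suppose that $n=o(m)$ and $\varepsilon<1/2$. We show that (9) also holds with $mp\to y_0$. Let $\mu$ give mass $1/m+\varepsilon/\lfloor m/2\rfloor$ to each of $\lfloor m/2\rfloor$ symbols, and $1/m-\varepsilon/\lceil m/2\rceil$ to each of the others. Then $\mu\in\Pi_m$, and
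$$\bar y:=\mathsf E_\nu Y=m\sum_j\mu_j^2\to y_0 .$$

In (7), list each pair of classes at most once. Tilt the block of each class $C$ by $Y_C^{|C|-1}$. The normalizing factors satisfy $\mathsf E_\nu Y^{|C|-1}\ge\bar y^{\,|C|-1}$. Under the tilted law, a listed pair of singletons contributes $\sum_i\nu_i^2/k_i=\bar y/m$ to the mean of $W$. There are at most $S$ classes that are not singletons, so at most $Sn$ other pairs are listed. Each of these contributes at most $3/m$. Jensen's inequality gives
$$\mathsf P_\mu(\omega)\ge\Big(\frac{\bar y}m\Big)^S\exp\Big\{-\Big(1+\frac Dk\Big)\frac{(T-S)\bar y+3Sn}m\Big\}\ge e^{-o(L)}B_p(\omega),$$
where $p=(\bar y/m)e^{-5n/m}$. The $o(L)$ is uniform in $\omega$, and $mp\to y_0$, as claimed.

On the right side of (9), the test is just a randomized decision rule for $Q$ independent bits. Let $y=\lim mp$, fix $1<c'<c<y$, and let $R$ be the law of $Q$ independent Bernoulli$(c'/m)$ bits. Under $R$, the number of ones is $c'L+o(L)$ in probability. So Lemma 3.2 applies with $a_0=I(c',1)$ and $a_1=I(c',y)$. If $J_F\ge I(c,1)>a_0$, then $J_M\le I(c',y)$. Let $c'\uparrow c$.

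This proves (ii) for every $n$, and (i) for $\varepsilon<1/2$. For $\varepsilon\ge1/2$, (i) follows because $y_0=y_\infty$. □

### 3.3. Non-adaptive tests

A non-adaptive test must decide in advance how often to use each sample. The next lemma supplies one alternative that exploits every such choice. Here $\varepsilon<1/2$ and $y=y_\infty\in(1,2)$.

**Lemma 3.4.** *For $c\in(1,y)$ there are $\Delta>0$ and a law $\nu$ on three positive numbers such that*
$$\mathsf E_\nu[1/Y]<1,\qquad \mathsf E_\nu(1-1/Y)_+>\varepsilon,$$
*and the function $f(t,j)=\log\mathsf E_\nu[Y^je^{-tY}]$ satisfies*
$$\mathsf E f(t,N)\ge t\,(c\log y-y+\Delta)\qquad\text{for all }t\ge0,\quad N\sim\mathrm{Poisson}(ct).$$

*Proof of Theorem 2.3(ii).* For each atom $y_i$ of $\nu$, spread mass $\nu_i$ evenly over its own block of $\lfloor m\nu_i/y_i\rfloor$ symbols. For large $m$, the two moment conditions show that the blocks fit in $[m]$ and that the resulting $\mu$ lies in $\Pi_m$. Rounding changes each $y_i$ by $O(1/m)$, which affects the logarithms below by $o(L)$. The letter $K$ denotes constants that depend only on $\nu$ and $c$.

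Let $G$ be the graph of compared pairs. Adding unused samples and comparisons, we may assume that it has exactly $Q$ edges. Our estimates are uniform in $G$, and $\mu$ does not depend on $G$, so random graphs are covered too. Order the vertices so that each has at most $D$ earlier neighbours. Let $mt_u$ be the number of later neighbours of $u$, so that $\sum_ut_u=L$.

*The law $R$.* Fix $c'\in(1,c)$. Independently, each vertex points to at most one earlier neighbour, choosing each with probability $c'/m$. Going through the vertices in order, call a vertex a *leaf* if it points to a root, and a *root* otherwise. A root and its leaves form a class. Let $\omega$ be the answer pattern that is positive exactly on the edges within classes, and let $R$ be its law.

The pattern determines the classes and their roots. If there are $S$ leaves and $e_0$ edges between roots, then
$$R(\omega)\le(c'/m)^Se^{-c'e_0/m}.$$

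Let $N_u\sim\mathrm{Bin}(mt_u,c'/m)$ count the vertices pointing to $u$. A vertex $u$ is a leaf with probability at most $c'D/m=o(1)$, independently of $N_u$. By Markov's inequality, in probability,
$$Q-e_0=o(Q),\qquad\sum_{u\text{ leaf}}(t_u+N_u)=o(L). \tag{10}$$
The sum $\sum_uN_u$ has mean $c'L$ and variance at most $c'L$. Hence $S=c'L+o(L)$ in probability, and
$$\log R(\omega)\le-S\log m+L(c'\log c'-c')+o(L). \tag{11}$$
Lemma 3.3 gives $\log\mathsf P_\pi(\omega)\ge-S\log m-L-o(L)$. So the hypothesis of Lemma 3.2 for $P_0$ holds with $a_0=I(c',1)$.

*The probability of $\omega$ under $\mu$.* Apply (7), listing one pair for each edge between different classes. The class of a root $u$ has size $N_u+1$.

Fix $\eta>0$, and *mark* the roots with $N_u\ge1$ or $t_u\ge\eta$. For a marked root, let $\nu_u$ be $\nu$ tilted by $Y^{N_u}e^{-t_uY}$. For the other roots, let $\nu_u=\nu$. We bound the expectation in (7) by the variational inequality
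$$\log\mathsf E_Pe^X\ge\mathsf E_{P'}X-\mathrm{KL}(P'\|P),\qquad P'=\textstyle\bigotimes_u\nu_u .$$

At most $D(S+L/\eta)=o(Q)$ edges have a marked root as their later end. These edges and those with a leaf as an end contribute $o(L)$ to $W$. Every other edge, with earlier end $u$, contributes $\mathsf E_{\nu_u}Y/m$ to $\mathsf E_{P'}W$. Also $(D/k)W=o(L)$. Therefore
$$\log\mathsf P_\mu(\omega)\ge-S\log m+\sum_{u\text{ root}}\Big[\mathsf E_{\nu_u}(N_u\log Y-t_uY)-\mathrm{KL}(\nu_u\|\nu)\Big]-o(L).$$
For a marked root, the bracket equals $f(t_u,N_u)$. For an unmarked root, it equals $-t_u\mathsf E_\nu Y$, which is at least $f(t_u,0)-K\eta t_u$ by Hoeffding's lemma.

The function $f$ is $K$-Lipschitz in $j$, and $|f(t,j)|\le K(t+j)$. By (10), including the leaves in $\sum_uf(t_u,N_u)$ changes it by $o(L)$. Redrawing one pointer changes this sum by at most $2K$, and the probabilities of a change add up to at most $2c'L$. So its variance is $O(L)$, by the Efron–Stein inequality.

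Finally, $N_u$ can be coupled with a Poisson$(ct_u)$ variable at mean distance at most $(c-c'+o(1))t_u$. Lemma 3.4 now gives, with $R$-probability tending to one,
$$\log\mathsf P_\mu(\omega)\ge-S\log m+L\big[c\log y-y+\Delta-K(c-c'+\eta)-o(1)\big].$$
Combine this with (11) and apply Lemma 3.2. Letting $c'\uparrow c$ and $\eta\downarrow0$ gives $J_M\le I(c,y)-\Delta$. □

### 3.4. Proofs of the lemmas

*Proof of Lemma 3.1.* If $p\le1/\ell$, then $\xi(p)=1$. Otherwise $\xi(p)<1$, and dividing (3) by $1-\xi$ gives
$$1/p=\Gamma(\xi):=1+\xi+\dots+\xi^{\ell-1}.$$
The function $\Gamma$ is increasing and convex on $[0,1]$. Hence $\chi(u)=\Gamma^{-1}(\min\{u,\ell\})$ is nondecreasing and concave on $[1,\infty)$, and $\xi(p)=\chi(1/p)$.

Let $Z\sim\mu$ and $U=\min\{1/\mu(Z),m\}$. Since $\ell\le m$, we have $\xi(\mu(Z))=\chi(U)$. Moreover,
$$\mathsf EU=\sum_j\min\{1,m\mu_j\}=m\big(1-d(\mu,\pi)\big)\le k.$$
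Jensen's inequality gives $\mathsf E\chi(U)\le\chi(k)=\xi(1/k)$.

Now let $p=1/k=y/m$ and $x=e^{-(y-c)/m}$. Then $x^\ell\le c/y$, so
$$1-p+px^\ell\le1-(y-c)/m\le x.$$
Thus (3) has a root in $[0,x]$, which proves (4).

For (5), note that (3) implies $1-\chi(u)\le1/u$. Let $s\ge0$ be a supergradient of $\chi$ at $k$. By concavity,
$$s\le\frac{\chi(k)-\chi(k/2)}{k/2}\le\frac4{k^2}.$$
Put $b=[1-\chi(k)-s(U-k)]_+$. Then $\chi(U)\le1-b$, $\;0\le b\le5/k$, and $\mathsf Eb\ge1-\chi(k)$. Therefore
$$\chi(U)^g\le e^{-gb}\le1-gb\Big(1-\frac{5g}{2k}\Big).$$
Take expectations and use $1-x\le e^{-x}$. □

*Proof of Lemma 3.2.* Let $F$ be the event on which both inequalities hold. Then
$$R(F\cap\{\text{decide }H1\})\le e^{L(a_0+o(1))}P_F\to0 .$$
So $R(F\cap\{\text{decide }H0\})\to1$, and $P_M\ge e^{-L(a_1+o(1))}$. □

*Proof of Lemma 3.3.* A class $C$ carries a single symbol from block $i$ with probability $\nu_i(y_i/m)^{|C|-1}$. Given this, the symbol is uniform on the block. Different classes are independent.

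Fix the assignment of classes to blocks. Consider the graph of listed pairs within block $i$, and suppose it has $e_i$ edges. Order its vertices so that each vertex $v$ has $d_v\le D$ earlier neighbours, and reveal the symbols in that order. All these pairs differ with probability at least
$$\prod_v(1-d_v/k_i)\ge e^{-(1+D/k)e_i/k_i},$$
because $\log(1-x)\ge-x-x^2$ on $[0,1/2]$. Multiply over the blocks and average over the assignment. □

*Proof of Lemma 3.4.* Since $y<2$, we can fix $a\in(0,1)$ with
$$y-a>(1+a)\,y(y-1).$$
For small $\gamma>0$, let $\nu$ give mass $\gamma$ to $a$, mass $a\gamma$ to $c$, and the remaining mass to the point $y_\gamma$ defined by
$$(1-\gamma-a\gamma)(1-1/y_\gamma)=\varepsilon .$$
Both moment conditions hold for small $\gamma$, and
$$y_\gamma=y+(1+a)\,y(y-1)\,\gamma+O(\gamma^2).$$

Put $\Lambda_x=(x/y)^Ne^{-t(x-y)}$ and $\psi(t,\gamma)=\mathsf E\log\int\Lambda_x\,\nu(dx)$. Then $\mathsf Ef(t,N)=t(c\log y-y)+\psi(t,\gamma)$. So we need one $\gamma$ with $\inf_{t>0}\psi(t,\gamma)/t>0$.

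*Large $t$.* Write $I=I(c,y)>0$. We have
$$\int\Lambda_x\,\nu(dx)\ge(1-2\gamma)\,\Lambda_{y_\gamma}\big(1+a\gamma\Lambda_c/\Lambda_{y_\gamma}\big).$$
Here $\mathsf E\log\Lambda_{y_\gamma}\ge-t(y_\gamma-y)$ and $\mathsf E\log(\Lambda_c/\Lambda_{y_\gamma})=tI(c,y_\gamma)\ge tI$. Since $\log(1+e^x)$ is convex and increasing, for $t\ge1$,
$$\psi(t,\gamma)\ge\log(1+a\gamma e^{tI})-K_1\gamma t,$$
where $K_1$ does not depend on $t$ or on small $\gamma$.

Choose $t_0\ge1$ so that $ae^{tI/2}\ge2(K_1+1)t$ for all $t\ge t_0$. If $a\gamma e^{tI/2}\le1$, the logarithm is at least $a\gamma e^{tI/2}/2$. Otherwise it is at least $tI/2$. In both cases, $\psi(t,\gamma)\ge\gamma t$ for $t\ge t_0$, provided $\gamma\le I/(2K_1+2)$.

*Bounded $t$.* We have $\psi(t,0)=0$. With $\sigma=1-c/y>0$, we also have $\mathsf E\Lambda_x=e^{\sigma t(y-x)}$. Hence
$$\begin{aligned}\partial_\gamma\psi(t,0)&=(\mathsf E\Lambda_a-1)+a(\mathsf E\Lambda_c-1)-(1+a)y(y-1)\sigma t\\ &\ge\sigma t\,\big[y-a-(1+a)y(y-1)\big].\end{aligned}$$
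The last bracket is positive.

For $t\le t_0$ and small $\gamma$, the first two $\gamma$-derivatives of $\log\int\Lambda_x\,\nu(dx)$ are bounded by $K_2^{N+1}$, with $K_2$ independent of $t$ and $\gamma$. When $N=0$ they are $O(t)$, since the function is smooth and vanishes at $t=0$. Also $\mathsf E[K_2^{N+1};N\ge1]=O(t)$. This justifies differentiating under the expectation, and gives $\partial_\gamma^2\psi=O(t)$ uniformly.

By Taylor's theorem, for all sufficiently small $\gamma>0$, the ratio $\psi(t,\gamma)/t$ is bounded away from zero on $(0,t_0]$ as well. □

## 4. CONCLUSION

Under (1), the coincidence-based test makes optimal use of each comparison when samples are sparse, and also whenever $\varepsilon\ge1/2$. When $n/m\to\infty$, the uniform distribution on a $(1-\varepsilon)$-fraction of the alphabet determines the optimal exponents for every $\varepsilon$. The two branches of $\kappa$ then become one. Three problems are left open.

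(i) For $\varepsilon<1/2$ and $n/m\to\lambda\in(0,\infty)$, the optimal trade-off lies between those with parameters $y_0$ and $y_\infty$. We have not determined it.

(ii) Theorem 2.3 shows that non-adaptive tests fall short when $\varepsilon<1/2$, but does not give their exact trade-off when $n/m\to\infty$.

(iii) When $Q$ is of order $m^2$, the error term in (8) is no longer negligible, and a different converse is needed.
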